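\documentclass[11pt]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,dsfont,enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathds 1}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Nearly Homometric Unions of Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two sets are homometric if their indicator functions have the same Fourier magnitude. We ask whether two nearly homometric sets must be close to an exactly homometric pair. Let one set be a union of $m$ intervals, let the other be any subset of $\R$ of finite measure, and let $\eta$ be the $L^2$ distance between their Fourier magnitudes. We prove that changing the two sets on a total measure of at most $K_m\eta^2$ makes them homometric unions of at most $m$ intervals. The estimate needs no assumption on lengths, gaps or the size of $\eta$, and the best constant is
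\[
K_m=\exp\bigl(m^{1/2+o(1)}\bigr).
\]
It follows that Fourier phase retrieval is Lipschitz stable in $L^2$ at every finite union of intervals, among all sets of finite measure and up to the exact ambiguities. For one or two intervals the Lipschitz constant is absolute. The main tool is a rounding theorem that turns approximate convolution identities into exact ones with a subexponential loss.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Fourier phase retrieval}
A diffraction experiment records the magnitude of a Fourier transform and loses its phase. Recovering the object requires prior information \cite{GKR}. One natural prior is that the object is an indicator function, which leads to the covariogram problem \cite{Bianchi}.

Xia and Xu \cite{XX} recently studied this problem for unions of $m$ intervals. They showed that the Fourier magnitude determines such a set, up to translation and reflection, when $m\le2$, and that uniqueness can fail for each $m\ge3$. For $m\le2$ they also proved stability estimates, in which the competing set is assumed to have the same number of intervals \cite[Remark 1.6]{XX}.

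For $m\ge3$, their counterexamples show that sets with close Fourier magnitudes need not be close. We ask whether the exact ambiguities are the \emph{only} cause of this, even when nothing is known about the competing set.

\subsection{Problem formulation}
Let $\cM$ be the class of indicator functions of measurable subsets of $\R$ of finite measure, identified up to null sets. Let $\cI_m\subset\cM$ consist of the indicator functions of unions of exactly $m$ disjoint nondegenerate compact intervals, and put $\cI_{\le m}:=\{0\}\cup\cI_1\cup\dots\cup\cI_m$. We write
\[
\widehat f(\omega):=\int_\R f(x)e^{-2\pi\mathrm i\omega x}\,dx,
\qquad
\eta(f,g):=\bigl\||\widehat f|-|\widehat g|\bigr\|_2 .
\]
Note that $\|f-g\|_1=\|f-g\|_2^2$ for $f,g\in\cM$. As in \cite{XX}, $\dist(f,g)$ is the $L^1$ distance modulo translation and reflection.

\begin{defn}
\begin{enumerate}[(i)]
\item Functions $f,g\in\cM$ are \emph{homometric} if $\eta(f,g)=0$. The set of all $g\in\cM$ homometric to $f$ is denoted by $H(f)$.
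\item The distance from $(f,g)$ to the homometric pairs is
\[
\Delta_m(f,g):=\inf\bigl\{\|f-f_0\|_1+\|g-g_0\|_1:\ f_0,g_0\in\cI_{\le m}\text{ are homometric}\bigr\}.
\]
\item $K_m\in[0,\infty]$ is the least constant such that
\begin{equation}\label{eq:K}
\Delta_m(f,g)\le K_m\,\eta(f,g)^2\qquad\text{for all }f\in\cI_{\le m},\ g\in\cM .
\end{equation}
\end{enumerate}
\end{defn}

Plancherel's identity gives $\eta(f,g)^2\le2\Delta_m(f,g)$. Thus $K_m\ge1/2$, and \eqref{eq:K} says that $\Delta_m$ and $\eta^2$ are comparable. We consider two problems.

\begin{enumerate}[{\bf Problem 1.}]
\item Is $K_m$ finite? If so, how fast does it grow with $m$?
\item Can $f$ be kept fixed? That is, does $\eta(f,g)$ control the distance from $g$ to $H(f)$ at the same rate?
\end{enumerate}

\subsection{Our contribution}
Throughout, $C_0$ is a sufficiently large absolute constant and
\[
\Lambda_m:=\exp\bigl(C_0\sqrt m\,\log^7(2m)\bigr).
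\]
The first two theorems answer Problem 1.

\begin{thm}\label{thm:upper}
Let $m\ge1$ and $f\in\cI_{\le m}$.
\begin{enumerate}[(i)]
\item For every $g\in\cM$, we have $\Delta_m(f,g)\le\Lambda_m\,\eta(f,g)^2$.
\item For every $g\in\cI_{\le m}$, we have $\Delta_m(f,g)\le\Lambda_m\bigl\||\widehat f|^2-|\widehat g|^2\bigr\|_2^{2/3}$.
\end{enumerate}
\end{thm}

The exponents $2$ and $2/3$ are the only ones compatible with dilation. The square root in $\Lambda_m$ is also optimal.

\begin{thm}\label{thm:lower}
There is an absolute constant $c>0$ such that $K_m\ge\exp(c\sqrt m)$ for all large $m$. This remains true if \eqref{eq:K} is required only for $f,g\in\cI_m$. Consequently,
\[
K_m=\exp\bigl(m^{1/2+o(1)}\bigr).
\]
\end{thm}

The next theorem answers Problem 2.

\begin{thm}\label{thm:fixed}
\begin{enumerate}[(i)]
\item For every $f\in\cI_m$ there is $\eta_0>0$ such that
\[
\inf_{g_0\in H(f)}\|g-g_0\|_1\le\Lambda_m\,\eta(f,g)^2
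\qquad\text{whenever }g\in\cM\text{ and }\eta(f,g)\le\eta_0 .
\]
Moreover, there is a constant $C_f$ such that
\[
\inf_{g_0\in H(f)}\|g-g_0\|_2\le C_f\bigl\||\widehat f|-|\widehat g|\bigr\|_2
\qquad\text{for all }g\in\cM .
\]
\item For all $f\in\cI_{\le2}$ and $g\in\cM$, we have $\dist(f,g)\le\Lambda_2\,\eta(f,g)^2$. If also $g\in\cI_{\le2}$, then $\dist(f,g)\le\Lambda_2\bigl\||\widehat f|^2-|\widehat g|^2\bigr\|_2^{2/3}$.
\end{enumerate}
\end{thm}

\begin{rem}
By part (i), uniqueness implies Lipschitz stability for every finite union of intervals. Part (ii) should be compared with \cite[Theorem 1.3(ii)]{XX}. (We refer to the revised version of that paper, which corrects the exponent in this estimate to $2/3$ and shows that it is sharp.) That theorem assumes $f,g\in\cI_2$ and an error that is small relative to all the lengths and gaps. Our bounds for $\dist(f,g)$ need no such smallness, although our constant is much larger.
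\end{rem}

\begin{rem}
We do not determine the logarithmic factor, if any, in $\log K_m$. Also, Theorem~\ref{thm:lower} uses the requirement that the homometric pair lie in $\cI_{\le m}$. If arbitrary pairs in $\cM$ are allowed, the upper bound persists and the constant still tends to infinity (Remark~\ref{rem:comb}), but we do not know its order.
\end{rem}

\subsection{Related work}

\subsubsection{Stability in phase retrieval}
Phase retrieval by frames is never uniformly stable in infinite dimensions \cite{CCD,AG}. For the Fourier transform, Steinerberger \cite{Stein} bounds $\|f-g\|_2$ by a multiple of $\eta(f,g)$ plus two terms that the magnitudes do not determine. On finite grids, Barnett, Epstein, Greengard and Magland \cite{BEGM} relate local Lipschitz stability to a transversality condition, and Zhang and Zhang \cite{ZZ} prove Lipschitz estimates for sparse signals on prescribed random supports. Our results involve no transversality, genericity or support assumption.

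\subsubsection{Homometric sets and the covariogram}
Rosenblatt and Seymour \cite{RS} described finite homometric sets through factorization; see \cite{LSS} for the associated turnpike problem. Our lower bound starts from the classical homometric pair $A+B$, $-A+B$. Galerne \cite{Galerne} showed that the covariogram determines the perimeter, and Lemma~\ref{lem:reduce} is a quantitative one-dimensional form of this fact. Similar statements are used in testing unions of intervals \cite{BBBY}.

\subsubsection{Rounding linear relations}
Homometry amounts to one of finitely many systems of linear equations in the endpoints. Approximate solutions can be corrected by Hoffman's error bound \cite{Hoffman}, or by Dirichlet's theorem as in the rectification principles of \cite{BLR}. Applied to all the endpoints, these methods lose a factor $\exp(O(m))$. The main work here is to apply Dirichlet's theorem to only about $\sqrt m$ numbers. We choose them partly by random sampling, in the spirit of Katz and Trevisan \cite{KT}. The polyhedral argument in Section~\ref{sec:fixed} follows an idea of Robinson \cite{Robinson}.

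\subsection{Organization of the paper}
Section~\ref{sec:round} contains the rounding theorem and uses nothing about intervals. Theorems~\ref{thm:upper}, \ref{thm:lower} and \ref{thm:fixed} are proved in Sections~\ref{sec:upper}, \ref{sec:lower} and \ref{sec:fixed}, respectively. The letter $C$ denotes absolute constants that may change from line to line.

\section{Rounding approximate convolution identities}\label{sec:round}

\begin{thm}\label{thm:round}
Let $n\ge8$, let $z_1,\dots,z_n\in\R$, and let $W=(w_{ab})$ be a real symmetric $n\times n$ matrix of rank at most $4$. Let $\epsilon>0$, and suppose that
\[
F(x):=\sum_{(a,b):\ z_a+z_b\le x}w_{ab}
\]
vanishes outside a set of Lebesgue measure at most $\epsilon$. Then there is an odd nondecreasing function $\varphi:\R\to\R$ such that
\[
\sum_{a,b}w_{ab}\,\delta_{\varphi(z_a)+\varphi(z_b)}=0
\qquad\text{and}\qquad
\sup_x|\varphi(x)-x|\le\epsilon\exp\bigl(C\sqrt n\log^7n\bigr).
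\]
\end{thm}

The proof groups the points into classes, each lying close to a coset of one common lattice. A matrix of low rank records the pairs of classes whose contributions do not cancel after rounding. We merge classes until this matrix vanishes, using the lemma below.

\subsection{A contraction lemma}
Let $G$ be a symmetric matrix over a field, indexed by a set $V$ with $|V|\le n$. An \emph{edge} of $G$ is an unordered pair $\{k,l\}$ with $G_{kl}\ne0$, where $k=l$ is allowed. Put $N(k):=\{l:G_{kl}\ne0\}$ and $\deg k:=|N(k)|$. If $G$ has $L$ edges, then $\sum_k\deg k\le2L$. Define
\[
\Phi(G):=\sum_{k\in V}\psi(\deg k),\qquad
\psi(d):=d\log_2\frac{8n^2}{d},\quad\psi(0):=0 .
\]

Suppose that the edges are partitioned into groups, and call edges in the same group \emph{linked}. Regard an edge $\{k,l\}$ as the element $k+l$ of the free abelian group on $V$. Given $S\subset V$, call $k$ and $l$ \emph{$S$-related} if $k-l$ is a sum of at most two differences of linked edges and at most four elements of $\pm S$. Let $\pi_S$ be the quotient map of $V$ by the equivalence relation that this generates.

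\begin{lem}\label{lem:graph}
There are absolute constants $C_1,c_1>0$ with the following property. Suppose that $G$ has rank at most $4$ and $L\ge1$ edges, and that every edge is linked to another edge. Then there is $S\subset V$ with $|S|\le C_1\sqrt n$ such that
\[
\Phi(G')\le\Phi(G)-c_1L
\]
for every symmetric matrix $G'$ indexed by $\pi_S(V)$ whose edges are all images of edges of $G$.
\end{lem}

\begin{proof}
\textbf{Step 1: Two preliminary estimates.}
Fix a total order on $V$ along which the degree is nondecreasing. Given $S$, call a vertex \emph{absorbed} if it is not the last vertex of its fibre under $\pi_S$. Let $L'$ be the number of distinct images of edges of $G$. We claim that
\begin{equation}\label{eq:gain}
\Phi(G)-\Phi(G')\ge\sum_{k\text{ absorbed}}\deg k+(L-L').
\end{equation}
Let $K$ be a fibre, let $D=\sum_{k\in K}\deg k$, and let $D'$ be the degree of $K$ in $G'$. Then $D'\le D\le n^2$, and $D\ge2\deg k$ for each absorbed $k\in K$. Since $\psi'\ge1$ on $(0,n^2]$,
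\[
\sum_{k\in K}\psi(\deg k)-\psi(D')
\ge\sum_{k\in K}\deg k\,\log_2\frac{D}{\deg k}+D-D'
\ge\sum_{k\in K\text{ absorbed}}\deg k+D-D' ,
\]
where terms with $\deg k=0$ are omitted. The sum of $D-D'$ over all fibres is the decrease in the number of nonzero entries. An image of $p$ edges contributes at least $p-1$ to this decrease. This proves \eqref{eq:gain}.

Next, scan the rows of $G$ in order and keep each row that is independent of its predecessors. This selects $k_1<\dots<k_r$ with $r\le4$. Put $Z_j:=N(k_1)\cup\dots\cup N(k_j)$. The \emph{type} of a vertex $k$ of positive degree is the largest $j$ with $k_j\le k$. Its row is a linear combination of the rows $k_1,\dots,k_j$, so
\begin{equation}\label{eq:type}
N(k)\subset Z_j\quad\text{and}\quad|Z_j|\le4\deg k\qquad\text{if $k$ has type $j$.}
\end{equation}

\textbf{Step 2: The case $L\le2^{19}n$.}
Let $S$ consist of the vertices of degree greater than $\sqrt n$ and the neighbours of all the other vertices. By \eqref{eq:type}, $|S|\le2L/\sqrt n+4\sqrt n\le C_1\sqrt n$. Every edge meets $S$. If $\{u,k\}$ and $\{u',k'\}$ are linked and $u,u'\in S$, then $u,u'$ are $S$-related, and so are $k,k'$. Linked edges therefore have the same image. Hence $L'\le L/2$, and \eqref{eq:gain} gives the result.

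\textbf{Step 3: Selecting edges when $L>2^{19}n$.}
Write each edge as $(l,k)$ with $l\le k$, and order the edges lexicographically. Let $e^+$ be the last edge in the group of $e$. At least $L/2$ edges satisfy $e^+\ne e$.

If $e=(l,k)$ and $e^+=(l,k')\ne e$, then $k$ is absorbed for every $S$. If there are at least $L/4$ such edges, take $S=\emptyset$ and apply \eqref{eq:gain}. Otherwise, at least $L/4$ edges $e=(l,k)$ have both vertices of $e^+$ later than $l$. Among them choose a set $\cE$ of at least $L/64$ edges in which $l$ has a fixed type $j$ and $k$ has a fixed type $i$. Put
\[
Z:=Z_j,\qquad \cE(l):=\{k:(l,k)\in\cE\}\subset Z,\qquad
Y:=\{l:\ |\cE(l)|\ge(\deg l)/256>0\}.
\]
We have $\sum_{l\notin Y}|\cE(l)|\le L/128$, and hence
\begin{equation}\label{eq:YZ}
|Y||Z|\ge L/128 .
\end{equation}
Let $\kappa:=2^{-11}$. Since $|Y|\le n$, it follows that $\kappa|Z|>2$. By \eqref{eq:type}, we have $Y\subset Z_i$, and for $l\in Y$ and $k\in\cE(l)$,
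\begin{equation}\label{eq:deg}
\deg l\ge|Z|/4,\qquad|\cE(l)|\ge2\kappa|Z|,\qquad\deg k\ge|Y|/4 .
\end{equation}

\textbf{Step 4: Choosing $S$.}
Let $s:=\lceil\sqrt n\rceil$. There are two cases.

\emph{Case 1: there are $l\in Y$ and $U\subset V$ with $|U|\le2s$ such that $(l,k)^+\subset U$ for at least $\kappa|Z|$ vertices $k\in\cE(l)$.}
Take $S=U$. For two such edges $e=(l,k)$ and $\tilde e=(l,\tilde k)$,
\[
k-\tilde k=(e-e^+)+(\tilde e^+-\tilde e)+e^+-\tilde e^+ ,
\]
so $k$ and $\tilde k$ are $S$-related. All but at most one of these vertices are absorbed. By \eqref{eq:deg}, the absorbed vertices have total degree at least $(\kappa|Z|-1)|Y|/4\ge\kappa|Y||Z|/8$.

\emph{Case 2: there are no such $l$ and $U$.}
Choose $u_1,\dots,u_s$ uniformly from $Z$ and $v_1,\dots,v_s$ uniformly from $V$, all independently. Let $S$ be the set of chosen vertices.

Fix $l\in Y$. Let $U_h$ be the union of the edges $(l,u_p)^+$ over all $p\le h$ with $u_p\in\cE(l)$. Then $|U_h|\le2s$. By \eqref{eq:deg} and the assumption of this case, at least $\kappa|Z|$ vertices $k\in\cE(l)$ satisfy $(l,k)^+\not\subset U_h$. Each draw therefore enlarges $U_h$ with conditional probability at least $\kappa$, and $\mathbb E|U_s|\ge\kappa s$. Given $U_s$, some $v_p$ lies in $U_s$ with probability at least
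\[
1-e^{-s|U_s|/n}\ge1-e^{-|U_s|/s}\ge\frac{|U_s|}{3s}.
\]
So with probability at least $\kappa/3$ there is $e=(l,k)\in\cE$ with $e^+=\{k',l'\}$ and $k,k'\in S$. In that event $l-l'=(e-e^+)+k'-k$ and $l'>l$, so $l$ is absorbed. Summing over $l\in Y$, we find a choice of $S$ for which the absorbed vertices have total degree at least $\kappa|Y||Z|/12$.

In both cases $|S|\le2s$, and the lemma follows from \eqref{eq:gain} and \eqref{eq:YZ}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:round}}
We use Dirichlet's theorem in the following form. Write $\langle x\rangle$ for the distance from $x$ to $\mathbb Z$. For $t_1,\dots,t_p\in\R$ and an integer $Q\ge1$, there is an integer $1\le q\le Q^p$ with $\langle qt_i\rangle\le1/Q$ for all $i$.

\textbf{Step 1: Cells and stages.}
List the distinct values of $z_a+z_b$ in increasing order, and cut the list after each value at which $F$ vanishes. Note that $F$ vanishes at the last value. This partitions the ordered pairs $(a,b)$ into \emph{cells}. The weights $w_{ab}$ in each cell sum to zero. Moreover, $z_a+z_b$ varies by at most $\epsilon$ on a cell, because $F\ne0$ between its smallest and largest values.

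For a finite set $T\subset\R$, define
\[
\rho_T(\xi):=\xi\epsilon+\max_{t\in T}\langle\xi t\rangle,
\qquad
|u|_T:=\sup_{\xi>0}\frac{\langle\xi u\rangle}{\rho_T(\xi)},
\]
where an empty maximum is $0$. The function $|\cdot|_T$ is even and subadditive, and it does not increase when $T$ is enlarged. Also $|u|_T\le1$ if $u\in T$ or $|u|\le\epsilon$.

Put $\theta:=1/(10n^2)$. A \emph{stage} consists of a partition $V$ of $\{1,\dots,n\}$ into \emph{classes}, a finite set $T$, an integer $R\ge1$ and a number $\xi>0$ such that
\begin{equation}\label{eq:stage}
|z_a-z_b|_T\le R\ \text{ for $a,b$ in the same class},
\qquad R\,\rho_T(\xi)\le\theta .
\end{equation}
In particular $\xi\epsilon\le\theta$. The initial stage has singleton classes, $T=\emptyset$, $R=1$ and $\xi=\theta/\epsilon$.

At any stage, choose $X_k\in\{z_a:a\in k\}$ for each class $k$. By \eqref{eq:stage} there are integers $\nu_a$ with
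\begin{equation}\label{eq:nu}
|\xi(z_a-X_k)-\nu_a|\le\theta\qquad(a\in k).
\end{equation}
Define a symmetric matrix over the field $\R(\zeta)$ of rational functions by
\[
G_{kl}:=\sum_{a\in k,\ b\in l}w_{ab}\,\zeta^{\nu_a+\nu_b}\qquad(k,l\in V).
\]
It has the form $P^{T}WP$, so its rank is at most $4$.

\textbf{Step 2: Linking the edges of $G$.}
The \emph{block} of $(a,b)$ is the unordered pair $e=\{k,l\}$ with $a\in k$ and $b\in l$. Put $\sigma(e):=X_k+X_l$. Call two edges of $G$ linked if they are joined by a chain of blocks in which consecutive blocks meet a common cell. Each step changes $\sigma$ by a number $u$ with $|u|_T\le4R+1$, and there are at most $n^2$ blocks. Hence
\begin{equation}\label{eq:link}
|\sigma(e)-\sigma(e')|_T\le5n^2R\qquad\text{for linked edges }e,e' .
\end{equation}

We show that every edge is linked to another edge. A \emph{bundle} is the set of all pairs $(a,b)$ with a given block and a given exponent $\nu_a+\nu_b$. By symmetry, its total weight is the corresponding coefficient of $G_{kl}$ if $k=l$, and twice that coefficient otherwise. Thus a block is an edge exactly when it contains a bundle of nonzero weight.

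Join two pairs if they lie in a common cell or a common bundle, and consider a connected component. Its total weight is zero, since it is a union of cells. The number $\xi(z_a+z_b)$ varies by at most $\theta$ on a cell and, by \eqref{eq:nu}, by at most $4\theta$ on a bundle. It therefore varies by at most $4\theta(n^2-1)$ on the component. If two pairs of the component have the same block, their exponents differ by at most $4\theta n^2<1$. So the component contains at most one bundle from each block. If it contains a bundle of nonzero weight, it must contain a second one, which lies in a different block. These two blocks are linked edges, as required.

\textbf{Step 3: Passing to the next stage.}
Suppose that $G\ne0$, and let $S$ be given by Lemma~\ref{lem:graph}. Form new classes by merging the classes in each fibre of $\pi_S$. Put
\[
T':=T\cup\{X_k:k\in S\},\qquad R':=16n^3R,\qquad Q:=20n^2R' .
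\]
If $k,l$ are $S$-related, then $|X_k-X_l|_{T'}\le10n^2R+4$ by \eqref{eq:link}. For $a,b$ in the same new class we obtain
\[
|z_a-z_b|_{T'}\le2R+n(10n^2R+4)\le R' .
\]
Apply Dirichlet's theorem to the numbers $\xi Q^{-|T'|-1}t$, $t\in T'$, and let $\xi':=q\,\xi Q^{-|T'|-1}$. Then
\begin{equation}\label{eq:xi}
\xi Q^{-|T'|-1}\le\xi'\le\xi/Q,
\qquad
\rho_{T'}(\xi')\le2/Q=\theta/R' .
\end{equation}
We have constructed a new stage. Let $G'$ be its matrix.

Suppose that $(a,b)$ and $(a',b')$ lie in $k\times l$ and have the same old exponent. Then $\xi|z_a+z_b-z_{a'}-z_{b'}|\le4\theta$, and the same holds with $\xi'$ in place of $\xi$. Their new exponents differ by at most $8\theta<1$, so they are equal. Consequently, if $G_{kl}=0$, the pairs in $k\times l$ contribute zero to $G'$. Every edge of $G'$ is therefore the image of an edge of $G$. Since $\Phi(G)\le2L\log_2(8n^2)$, Lemma~\ref{lem:graph} gives
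\[
\Phi(G')\le\Bigl(1-\frac{c_1}{2\log_2(8n^2)}\Bigr)\Phi(G).
\]

We have $1\le\Phi(G)\le n^2\log_2(8n^2)$ whenever $G\ne0$. So after at most $C\log^2n$ steps we reach a stage with $G=0$. Throughout, $|T|\le C\sqrt n\log^2n$ and $\log Q\le C\log^3n$. By \eqref{eq:xi}, the final value of $\xi$ satisfies
\begin{equation}\label{eq:final}
1/\xi\le\epsilon\exp\bigl(C\sqrt n\log^7n\bigr).
\end{equation}

\textbf{Step 4: Rounding.}
We work at the final stage. Since $2n\theta<1/2$, there is $\gamma\in(0,1/2)$ with $|\langle\xi X_k\rangle-\gamma|>\theta$ for every class $k$. For $j\in\mathbb Z$, put
\[
\varphi_0(x):=\begin{cases}
j,&\text{if }|x-j|<\gamma,\\
j+\frac12,&\text{if }j+\gamma\le x\le j+1-\gamma,
\end{cases}
\]
and let $\varphi(x):=\varphi_0(\xi x)/\xi$. Then $\varphi$ is odd and nondecreasing, and $|\varphi(x)-x|\le1/(2\xi)$. The function $\varphi_0$ commutes with integer translations and is constant on each interval $[\xi X_k-\theta,\xi X_k+\theta]$. By \eqref{eq:nu},
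\[
\varphi(z_a)=\varphi(X_k)+\nu_a/\xi\qquad(a\in k).
\]
Hence $G_{kl}=0$ implies $\sum_{a\in k,\,b\in l}w_{ab}\delta_{\varphi(z_a)+\varphi(z_b)}=0$. Summing over $k,l$ and using \eqref{eq:final} completes the proof.\qed

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

We first replace the competing set by a union of at most $m$ intervals.

\begin{lem}\label{lem:reduce}
Let $f\in\cI_{\le m}$ and $g\in\cM$. There is $g_1\in\cI_{\le m}$ with
\[
\|g-g_1\|_1\le768\,m^3\,\eta(f,g)^2 .
\]
In particular, $H(f)\subset\cI_m$ if $f\in\cI_m$.
\end{lem}

\begin{proof}
Let $\eta$ be a positive number with $\eta\ge\eta(f,g)$. For $r\ge0$, put
\[
\tau_g(r):=\|g(\cdot+r)-g\|_1=\|2\sin(\pi r\omega)\,\widehat g(\omega)\|_2^2 .
\]
Since $\tau_f(r)\le2mr$, the triangle inequality gives $\tau_g(r)\le(\sqrt{2mr}+2\eta)^2$. With $t:=64m\eta^2$, it follows that
\begin{equation}\label{eq:tau}
\tau_g(r)\le2t\Bigl(m+\frac{\sqrt2}{4}+\frac1{32m}\Bigr)<(2m+1)t\qquad(0\le r\le t).
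\end{equation}
For $s\in[0,t)$, let $g^s$ take the value $g(s+jt)$ on $[s+jt,s+(j+1)t)$, $j\in\mathbb Z$. For almost every $s$ this is the indicator function of a finite union of intervals, and their number is
\[
m(s)=\frac12\sum_j|g(s+(j+1)t)-g(s+jt)| .
\]
By Fubini's theorem and \eqref{eq:tau},
\[
\frac1t\int_0^tm(s)\,ds=\frac{\tau_g(t)}{2t}<m+\frac12,
\qquad
\frac1t\int_0^t\|g-g^s\|_1\,ds=\frac1t\int_0^t\tau_g(r)\,dr<(2m+1)t .
\]
So on a set of $s$ of positive measure,
\[
\frac{m(s)}{m+1}+\frac{\|g-g^s\|_1}{(2m+2)(2m+1)t}<1 .
\]
For such $s$ we have $m(s)\le m$ and $\|g-g^s\|_1\le768m^3\eta^2$. This proves the estimate when $\eta(f,g)>0$.

If $\eta(f,g)=0$, then $g$ is an $L^1$ limit of functions in $\cI_{\le m}$. Its total variation is thus at most $2m$, and $g\in\cI_{\le m}$. Exchanging $f$ and $g$ gives the last assertion.
\end{proof}

Let $\cC:=\{x\in\R^{2m}:x_1\le\dots\le x_{2m}\}$. For $x\in\cC$, put
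\[
f_x:=\sum_{j=1}^m\one_{[x_{2j-1},x_{2j}]},
\qquad
\lambda_x:=\sum_{i,j=1}^{2m}(-1)^{i+j}\delta_{x_i-x_j}.
\]
The functions $f_x$ are exactly the elements of $\cI_{\le m}$. Write $\check f(t):=f(-t)$. For $x,y\in\cC$, the compactly supported function
\[
h:=f_x*\check f_x-f_y*\check f_y
\]
satisfies
\begin{equation}\label{eq:h}
\widehat h=|\widehat{f_x}|^2-|\widehat{f_y}|^2,\qquad h''=\lambda_y-\lambda_x .
\end{equation}
Thus $f_x$ and $f_y$ are homometric if and only if $\lambda_x=\lambda_y$. Moreover, $h'$ is an \emph{integer-valued} step function with at most $8m^2$ jumps. Let $\epsilon(x,y)$ be the measure of $\{h'\ne0\}$.

\begin{lem}\label{lem:eps}
For $x,y\in\cC$,
\[
\epsilon(x,y)\le16m^2\,\eta(f_x,f_y)^2
\qquad\text{and}\qquad
\epsilon(x,y)\le19m^2\bigl\||\widehat{f_x}|^2-|\widehat{f_y}|^2\bigr\|_2^{2/3}.
\]
\end{lem}

\begin{proof}
We have $2\pi|\omega||\widehat{f_x}(\omega)|\le2m$, and likewise for $f_y$. Since $h'$ is integer-valued,
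\[
\epsilon(x,y)\le\|h'\|_2^2
=\int_\R(2\pi\omega)^2\bigl(|\widehat{f_x}|+|\widehat{f_y}|\bigr)^2\bigl(|\widehat{f_x}|-|\widehat{f_y}|\bigr)^2d\omega
\le16m^2\eta(f_x,f_y)^2 .
\]
If $\epsilon(x,y)>0$, there is an interval of length $\ell\ge\epsilon(x,y)/(8m^2)$ on which $h$ is affine with $|h'|\ge1$. Hence $\|h\|_2^2\ge\ell^3/12$, which gives the second bound.
\end{proof}

\begin{lem}\label{lem:end}
For $x,y\in\cC$ there are $x^*,y^*\in\cC$ with $\lambda_{x^*}=\lambda_{y^*}$ and
\[
\max\{\|x-x^*\|_\infty,\|y-y^*\|_\infty\}\le\epsilon(x,y)\exp\bigl(C\sqrt m\log^7(2m)\bigr).
\]
\end{lem}

\begin{proof}
If $\epsilon(x,y)=0$, then already $\lambda_x=\lambda_y$. Otherwise, let $n=8m$ and $z=(x,-x,y,-y)$. With the rank-one matrix $J=((-1)^{i+j})_{i,j\le2m}$, put
\[
W=\begin{pmatrix}0&J&0&0\\J&0&0&0\\0&0&0&-J\\0&0&-J&0\end{pmatrix}.
\]
Then $\sum w_{ab}\delta_{z_a+z_b}=2(\lambda_x-\lambda_y)$, so the function $F$ of Theorem~\ref{thm:round} equals $-2h'$ almost everywhere. Let $\varphi$ be given by that theorem, and set $x_j^*=\varphi(x_j)$ and $y_j^*=\varphi(y_j)$. Since $\varphi$ is nondecreasing, $x^*,y^*\in\cC$. Since it is odd, $\lambda_{x^*}=\lambda_{y^*}$.
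\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Since $\|f_x-f_{x^*}\|_1\le2m\|x-x^*\|_\infty$, part (ii) follows from Lemmas~\ref{lem:eps} and \ref{lem:end}.

For part (i), write $f=f_x$ and $\eta=\eta(f,g)$, and let $g_1=f_y$ be given by Lemma~\ref{lem:reduce}. Then
\[
\eta(f,g_1)\le\eta+\|g-g_1\|_2\le29m^{3/2}\eta .
\]
Lemmas~\ref{lem:eps} and \ref{lem:end} give $x^*,y^*\in\cC$ with $\lambda_{x^*}=\lambda_{y^*}$. After absorbing the polynomial factors, we have
\begin{equation}\label{eq:main}
\|x-x^*\|_\infty\le\delta,\qquad\|g-f_{y^*}\|_1\le\delta,
\qquad\text{where }\delta=\eta^2\exp\bigl(C\sqrt m\log^7(2m)\bigr).
\end{equation}
Therefore $\Delta_m(f,g)\le(2m+1)\delta\le\Lambda_m\eta^2$.
\end{proof}

\begin{rem}
Taking $J$ to be the all-ones matrix gives a statement about the noisy turnpike problem. Suppose that the sorted lists of pairwise distances of two $N$-point subsets of $\R$, $N\ge2$, differ by at most $\epsilon$ in each entry. Then the two sets become multisets with identical distance lists after each point is moved by at most $\epsilon\exp(C\sqrt N\log^7N)$.
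\end{rem}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

We construct a homometric pair near which homometry forces two long chains of linear relations. We then break the first relation of one chain.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $m\ge245$, and let $k$ be the largest integer with $5(4k+3)^2\le m$. Suppose that $\Delta_m\le K\eta^2$ on $\cI_m\times\cI_m$ for some $K>0$. It suffices to prove that $K\ge3^k/148$.

\textbf{Step 1: An exact pair.}
Let
\[
D:=\{3^j,5^j:0\le j\le k\},\qquad
A:=\{\alpha\}\cup\{p_d,\ p_d+d:d\in D\},\qquad M:=|A|=4k+3 .
\]
Let $B$ be a union of short intervals, each with one prescribed endpoint, called its \emph{anchor}. The intervals come in the following groups.
\begin{enumerate}[(a)]
\item For each $d\in D$, six intervals have anchors $q_d+id$, $0\le i\le5$. The anchor is the right endpoint for even $i$ and the left endpoint for odd $i$.
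\item For $1\le j\le r$, one interval has right endpoint $q_j'$ and another has left endpoint $q_j'+1$.
\item For $1\le j\le s$, one interval has left endpoint $\beta_j$. We write $\beta:=\beta_1$.
\end{enumerate}
The integers $r\ge0$ and $s\ge1$ are specified below. Choose the numbers $\alpha,p_d,q_d,q_j',\beta_j$ so that, together with $1$, they are linearly independent over $\mathbb Q$. Then choose the remaining endpoints sufficiently close to their anchors, so that adding them to this list preserves the independence.

Suppose that $a+b=a'+b'$ for distinct pairs $(a,b),(a',b')\in A\times\partial B$. By independence, $a-a'=b'-b$ is rational. After exchanging the pairs if necessary, we have $a=p_d+d$, $a'=p_d$ and $b'=b+d$ for some $d\in D$, and $b,b'$ are anchors in the same group. We call $(b,b+d)$ a \emph{contact}. Since all elements of $D$ are odd, one of $b,b+d$ is a left endpoint and the other is a right endpoint.

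As the intervals of $B$ are short, their translates by $A$ are disjoint, except that two of them abut for each contact. The same holds for the translates by $-A$. Hence
\[
f:=\sum_{a\in A}\one_{a+B},\qquad g:=\sum_{a\in A}\one_{-a+B}
\]
are indicator functions, and they are homometric. The endpoints of $f$ are the numbers with exactly one representation as $a+b$, where $(a,b)\in A\times\partial B$. The endpoints of $g$ are described in the same way with $-a+b$.

Both functions have $m_0+r(2M-1)+sM$ intervals, where $m_0\le6(2k+1)M<3M^2$ is the contribution of the groups (a) and depends only on $k$. Choose $0\le r<M$ so that $M$ divides $m-m_0-r(2M-1)$. Since $m\ge5M^2$, the quotient $s$ is positive. Thus $f,g\in\cI_m$.

\textbf{Step 2: A nearly homometric pair.}
Let $t>0$ be small. For each $d\in\{3,3^2,\dots,3^k\}$, replace $p_d+d$ by $p_d+(1+t)d$ and each anchor $q_d+id$ by $q_d+(1+t)id$. Call the resulting sets $A_t$ and $B_t$. The functions
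\[
\sum_{a\in A_t}\one_{a+B_t}\qquad\text{and}\qquad\sum_{a\in A_t}\one_{-a+B_t}
\]
still have the same Fourier magnitude. All contacts persist except $(q_1+i,q_1+i+3)$ for $i=0,1,2$. Each of these produces a gap or an overlap of length $3t$ in both functions. Reset the functions to $1$ on these gaps and overlaps. This changes each by $3\sqrt t$ in $L^2$, and gives $f_t,g_t\in\cI_m$ with
\[
\eta(f_t,g_t)^2\le36t .
\]

By assumption there are homometric $f^*,g^*\in\cI_{\le m}$ with
\[
\|f_t-f^*\|_1+\|g_t-g^*\|_1\le\delta:=37Kt .
\]
For small $t$, every endpoint of $f_t$ lies within $\delta$ of an endpoint of $f^*$. Otherwise $f^*$ would be constant on an interval of radius greater than $\delta$ around a jump of $f_t$, contradicting the last inequality. Since $f^*$ has at most $2m$ endpoints, this gives an order-preserving bijection between the endpoints of $f_t$ and those of $f^*$. The same holds for $g_t$ and $g^*$. As $t\to0$, the endpoints of $f^*$ and $g^*$ tend to those of $f$ and $g$.

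\textbf{Step 3: Relations forced by homometry.}
For $b\in\partial B$ and $a\in A$, the numbers $-\alpha+b$ and $-a+\beta$ are endpoints of $g$. Let $u(b)$ and $v(a)$ be the corresponding endpoints of $g^*$, and put
\[
\ell(d):=v(p_d)-v(p_d+d).
\]
We claim that, for small $t$,
\begin{equation}\label{eq:contact}
u(b+d)-u(b)=\ell(d)\qquad\text{for every contact }(b,b+d).
\end{equation}
Consider $w:=p_d+d+b-\alpha-\beta$, and compare the coefficients of $\alpha$ and $\beta$. A difference of endpoints of $f$ can equal $w$ only if it is $(p_d+d+b)-(\alpha+\beta)$. But $p_d+d+b$ is not an endpoint of $f$, so there is no such difference. Exactly two differences of endpoints of $g$ equal $w$, namely
\[
(-\alpha+b)-(-p_d-d+\beta)\qquad\text{and}\qquad(-\alpha+b+d)-(-p_d+\beta).
\]
They carry opposite signs in the measure $\lambda$ of \eqref{eq:h}.

Take a neighbourhood of $w$ whose closure contains no other difference of endpoints of $f$ or of $g$. For small $t$, the measure $\lambda$ of $f^*$ vanishes in this neighbourhood, while that of $g^*$ equals
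\[
\pm\bigl(\delta_{u(b)-v(p_d+d)}-\delta_{u(b+d)-v(p_d)}\bigr)
\]
there. Since $f^*$ and $g^*$ are homometric, the two atoms coincide. This proves \eqref{eq:contact}.

\textbf{Step 4: Conclusion.}
If $j\in\{3,5\}$ and $d,jd\in D$, then \eqref{eq:contact} gives
\[
\ell(jd)=u(q_d+jd)-u(q_d)=\sum_{i=0}^{j-1}\bigl(u(q_d+(i+1)d)-u(q_d+id)\bigr)=j\,\ell(d).
\]
Hence $3^{-k}\ell(3^k)=\ell(1)=5^{-k}\ell(5^k)$. On the other hand, comparison with the endpoints of $g_t$ gives
\[
|\ell(3^k)-(1+t)3^k|\le2\delta,\qquad|\ell(5^k)-5^k|\le2\delta .
\]
Therefore $t\le4\cdot3^{-k}\delta=148\cdot3^{-k}Kt$, as required. The asymptotic formula for $K_m$ follows from this bound and Theorem~\ref{thm:upper}(i).
\end{proof}

\begin{rem}\label{rem:comb}
Some dependence on $m$ remains even if the homometric pair may be arbitrary. For $0<t\le1/(4m)$, let
\[
f_\pm:=\sum_{j=0}^{m-1}\one_{[j,\,j+1/2\pm t]},
\qquad\text{so that}\qquad
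|\widehat{f_\pm}(\omega)|=\Bigl|\frac{\sin\pi m\omega}{\sin\pi\omega}\cdot\frac{\sin\pi\omega(1/2\pm t)}{\pi\omega}\Bigr| .
\]
Since $\bigl||\sin a|-|\sin b|\bigr|\le\min\{|\sin(a+b)|,|\sin(a-b)|\}$, the two magnitudes differ by at most $\min\{1/(\pi|\omega|),\,2tm,\,2t/|\sin\pi\omega|\}$. The square of this bound has integral at most $Cmt^2$ over $[-\frac12,\frac12]$, and at most $C\min\{j^{-2},t/|j|,mt^2\}$ over $[j-\frac12,j+\frac12]$ for $j\ne0$. Summing gives $\eta(f_+,f_-)^2\le Ct\log(2m)$. The integrals of $f_+$ and $f_-$ differ by $2mt$, whereas homometric indicator functions have equal integrals. So the constant must be at least of order $m/\log(2m)$.
\end{rem}

\section{Proof of Theorem \ref{thm:fixed}}\label{sec:fixed}

The following lemma shows that a homometric partner moves no faster than the set itself.

\begin{lem}\label{lem:local}
Let $x\in\cC$ have distinct entries. There is $r>0$ with the following property. If $x^*,y^*\in\cC$ satisfy $\lambda_{x^*}=\lambda_{y^*}$ and $\|x^*-x\|_\infty<r$, then there is $y\in\cC$ with $\lambda_y=\lambda_x$ and
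\[
\|y^*-y\|_\infty\le\|x^*-x\|_\infty .
\]
\end{lem}

\begin{proof}
The measure $\lambda_{x^*}-\lambda_{y^*}$ is a sum of $8m^2$ signed unit atoms. It vanishes exactly when these atoms can be paired so that paired atoms have opposite signs and equal positions. Each of the finitely many pairings of opposite signs defines a polyhedral cone in $\cC\times\cC$. The projection of this cone to the first factor is polyhedral, hence closed. Choose $r$ smaller than the distance from $x$ to each projection that does not contain $x$. Then there is $y\in\cC$ such that one pairing works for both $(x^*,y^*)$ and $(x,y)$. In particular $\lambda_y=\lambda_x$, and $y$ has distinct entries by Lemma~\ref{lem:reduce}.

Put $u:=x^*-x$ and $v:=y^*-y$. The common pairing gives an identity of measures on $\R^2$:
\[
\sum_{i,j}(-1)^{i+j}\delta_{(u_i-u_j,\ x_i-x_j)}=\sum_{i,j}(-1)^{i+j}\delta_{(v_i-v_j,\ y_i-y_j)} .
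\]
The points $(u_i,x_i)$ are distinct, so their lexicographically largest difference occurs only once and does not cancel. The same is true of the points $(v_i,y_i)$. Comparing the first coordinates of these two differences gives
\[
\max_iv_i-\min_iv_i=\max_iu_i-\min_iu_i\le2\|u\|_\infty .
\]
Adding a suitable constant to all entries of $y$ leaves $\lambda_y$ unchanged and makes $\|v\|_\infty\le\|u\|_\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
(i) Write $f=f_x$ and $\eta=\eta(f,g)$, and take $x^*,y^*,\delta$ as in \eqref{eq:main}. Choose $\eta_0$ so that $\delta<r$ whenever $\eta\le\eta_0$. For such $\eta$, Lemma~\ref{lem:local} gives $f_y\in H(f)$ with
\[
\|g-f_y\|_1\le\|g-f_{y^*}\|_1+2m\|y^*-y\|_\infty\le(2m+1)\delta\le\Lambda_m\eta^2 .
\]
If $\eta>\eta_0$, we use $f\in H(f)$ and $\|g\|_2\le\|f\|_2+\eta$ to obtain
\[
\|g-f\|_2\le2\|f\|_2+\eta\le\bigl(1+2\|f\|_2/\eta_0\bigr)\eta .
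\]
So we may take $C_f=\max\{\Lambda_m^{1/2},\,1+2\|f\|_2/\eta_0\}$.

(ii) By \cite[Theorem 1.2]{XX}, homometric functions in $\cI_{\le2}$ agree up to translation and reflection. Hence $\dist(f,g)\le\Delta_2(f,g)$, and both estimates follow from Theorem~\ref{thm:upper}.
\end{proof}

\end{document}
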